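# THE WHITE–RACINE BOOTSTRAP CAN REJECT WHITE NOISE WITH PROBABILITY ARBITRARILY CLOSE TO ONE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** White and Racine justify bootstrap tests of input irrelevance for networks with identified weights. They apply them to the hypothesis that exchange rate changes are unpredictable, under which the weights are not identified. We show that without identification no bound on the level below one is possible, even with a single hidden unit. For Gaussian white noise with nonzero mean, two or more lags, a suitably large weight space and small enough variance, the bootstrap critical value of their nonnegative statistic is negative with asymptotic probability arbitrarily near one. This happens even when every fit is a global optimum. A second example uses centered Student white noise, any fixed variance and any number of lags. If each refit descends continuously from the original optimum, the asymptotic level tends to one as the bound on the hidden bias grows.

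## 1. INTRODUCTION

A trained network can be used to ask whether an input matters. White & Racine (2001), hereafter WR, base a test on the squared partial derivatives of the fitted network. They obtain critical values by retraining on resamples and subtracting a linear Taylor term from the resampled statistic, a correction that goes back to Babu (1984). Their theory assumes that the optimal weights are unique (their Assumption A.4) and that the Hessian of the risk is nonsingular (A.6).

Their main application asks whether past changes in an exchange rate predict the next change. Under that null hypothesis the regression function is constant. The output weights are then zero, the hidden weights are arbitrary, and both assumptions fail. One might still hope that the test is roughly valid, or conservative, since its statistic depends only on the fitted function and that function is consistently estimated. Our purpose is to show that no such extension holds.

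Parameters that disappear under the null have been studied since Davies (1977); see Hansen (1996), Andrews & Cheng (2012) and, for networks, Fukumizu (2003). Horel & Giesecke (2020) cite identification as a reason to replace parametric network tests by sieve methods. Drton & Williams (2011) and Tuvaandorj (2026) analyze failures of bootstrap likelihood ratio tests that resample from the restricted fit. Closest to our subject, Chen & Fang (2019) show that Babu's correction can be inconsistent for functionals that are only directionally differentiable to second order. To our knowledge, none of this work determines the level of the WR test, whose statistic is analytic in the weights.

We give two constructions. In the first, the statistic is close to $\chi^2$ and the resampled network *functions* fluctuate correctly. The correction term alone destroys the test, because it is computed from the *weights*. This recalls the dependence of Wald tests on parameterization (Lafontaine & White 1986). It differs from the impossibility results of Dufour (1997), since the quantity being tested here is identified.

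In the second construction, the original fit selects the best of many nearly independent hidden units, and a refit started from that fit never repeats the selection. The growth of the selected maximum is of the kind found by Darling & Erdős (1956).

Section 2 derives an explicit limit law and the first construction. It also shows that the convergence in WR's theorem is not uniform over distributions satisfying all their assumptions. Section 3 gives the second construction. Section 4 discusses the exchange rate application, and Section 5 concludes. Proofs are in the Mathematical Appendix.

## 2. THE BOOTSTRAP WHEN NO INPUT MATTERS

### 2.1. The Data, the Network, and the Statistics

**Assumption C.1:** The variables $\xi_t$ are iid with a density, mean zero and variance one. The target is $Y_t=\delta+\sigma\xi_t$, with $\sigma>0$, and the inputs are $X_t=(Y_{t-1},\dots,Y_{t-k})^T$.

Thus $X_t=\delta\mathbf 1+\sigma U_t$, where $U_t=(\xi_{t-1},\dots,\xi_{t-k})^T$. Our results and proofs also cover the *independent design*, in which the pairs $(Y_t,X_t)$ are iid with the same marginal law.

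**Assumption C.2:** The network is $f(x,w)=c+a\psi(b+v^Tx)$, with $\psi=\tanh$. The weights $w=(c,a,b,v)$ range over
$$W=\{|c|\le K,\ \ 0\le a\le K,\ \ |b|\le L,\ \ r\le\|v\|\le R\}.$$
Here $K>|\delta|$, $L>0$, $0<r<R$, and $\|\cdot\|$ is either the Euclidean norm $|\cdot|$ or the maximum norm.

The condition $a\ge0$ removes the sign symmetry, and $r>0$ excludes a constant hidden unit. The architecture is fixed and training is by least squares. We write $\hat w$ for the fit to the sample and $\hat w^*$ for the fit to $n$ pairs drawn from it with replacement. Fits are chosen measurably. Probabilities refer to sampling and resampling together.

Let $I$ be a nonempty set of inputs. Put $f_i=\partial f/\partial x_i$ and $m(x,w)=\sum_{i\in I}f_i(x,w)^2$, and let $\nabla$ act on the weights. The WR statistic and its bootstrap counterpart are
$$T_n=\sum_{t=1}^n m(X_t,\hat w),$$
$$B_n^*=\sum_{t=1}^n\big[m(X_t,\hat w^*)-m(X_t,\hat w)-\nabla^Tm(X_t,\hat w)(\hat w^*-\hat w)\big].$$
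WR also define $B_n^*$ with the resampled inputs in place of $X_t$. Our results hold for both versions.

The test rejects when $T_n$ exceeds a chosen percentile of $N$ draws of $B_n^*$. Whatever the nominal level, it follows that
$$P(\text{reject})\ge 1-N\,P(B_n^*\ge T_n).\tag{1}$$
If the exact bootstrap quantile at level $\alpha$ is used, Markov's inequality gives (1) with $1/\alpha$ in place of $N$.

We also follow two related statistics:
$$C_n^*=\sum_t\sum_{i\in I}\big[\nabla^Tf_i(X_t,\hat w)(\hat w^*-\hat w)\big]^2,\qquad F_n^*=\sum_t\sum_{i\in I}\big[f_i(X_t,\hat w^*)-f_i(X_t,\hat w)\big]^2.$$
The first is the quadratic form that WR offer as an alternative to $B_n^*$. The second depends only on the two fitted functions.

### 2.2. The Limit Distribution

Let $(Z,H)$ be a centered Gaussian vector and matrix with the joint covariance of $(U_t,U_tU_t^T)$. In particular $Z\sim N(0,I_k)$. Let $(Z^\circ,H^\circ)$ be an independent copy and put $(Z',H')=(Z+Z^\circ,H+H^\circ)$. Define
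$$\eta=\operatorname{sgn}\Big(E(\xi_t^3)\sum_iZ_i^3-Z^THZ\Big),\qquad \beta=\eta L+\delta R\,\frac{\mathbf 1^TZ}{\|Z\|},$$
and define $\eta',\beta'$ in the same way from $(Z',H')$. Finally, set
$$\lambda=\frac{\|Z'\|}{\|Z\|},\qquad J=\lambda\frac{\cosh^2\beta'}{\cosh^2\beta}-2(\beta'-\beta)\tanh\beta,\qquad D=\frac{Z'}{\lambda}+(J-2)Z.$$
A subscript $I$ selects the coordinates in $I$.

We write $V_{n,\sigma}\Rightarrow V$ if
$$\lim_{\sigma\to0}\limsup_{n\to\infty}|Eh(V_{n,\sigma})-Eh(V)|=0$$
for every bounded Lipschitz $h$. The sample size tends to infinity first, so our conclusions concern fixed distributions with small $\sigma$.

**Theorem 2.1:** *Suppose that C.1 and C.2 hold, that $\xi_t$ has moments of all orders, and that*
$$L\ge L_0\equiv2|\delta|\max_{\|v\|\le R}|\mathbf 1^Tv|.$$
*Let $\hat w$ and $\hat w^*$ be global minimizers over $W$, or any local minimizers with positive output weight $a$. Then, jointly,*
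$$T_n\Rightarrow|Z_I|^2,\qquad F_n^*\Rightarrow|Z_I^\circ|^2,\qquad C_n^*\Rightarrow|D_I|^2,$$
$$B_n^*\Rightarrow B\equiv|Z_I'|^2-\frac2\lambda Z_I^TZ_I'+(3-2J)|Z_I|^2.\tag{2}$$
*When $I$ contains all inputs, consider also the test of WR's Section 2.3 that compares $f$ with a fitted constant. Its statistic and either of its bootstrap statistics, divided by $\sigma^2$, have the joint limit $(|Z|^2,B)$.* □

In this limit $T_n$ is $\chi^2$ and $F_n^*$ is an independent copy of it, as a bootstrap statistic should be. If $\lambda=1$ and $\beta'=\beta$, then (2) also reduces to $|Z_I^\circ|^2$.

The difficulty is that the leading part of the fit determines only the product $a\psi'(\beta)v$. The individual factors move by amounts of their own order from sample to resample. These movements cancel in the fitted function, but they do not cancel in its linearization.

### 2.3. The Level of the Tests

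**Theorem 2.2:** *Adopt the conditions of Theorem 2.1 and let $\varepsilon>0$.*

*(a) Fix $k\ge2$, $\delta\ne0$ and any nonempty $I$. There is $R_0$ such that, for every $W$ with $R\ge R_0$ and $L\ge L_0$, all sufficiently small $\sigma$ satisfy*
$$\limsup_n P(B_n^*\ge0)\le\varepsilon,\qquad \limsup_nP(C_n^*\le T_n)\le\varepsilon.$$

*(b) Let $\delta=0$ and let $I$ contain all inputs. There is $k_0$ such that, for every $k\ge k_0$ and every $W$, all sufficiently small $\sigma$ satisfy*
$$\limsup_nP(B_n^*\ge0.76\,T_n)\le\varepsilon.$$

*In both cases the test based on $B_n^*$ has limiting inferior rejection probability at least $1-N\varepsilon$. When $I$ contains all inputs, so does the comparison test.* □

In case (a), all $N$ bootstrap draws are negative with high probability. Neither a smaller nominal level nor a positive multiple of the critical value can then help. Switching to $C_n^*$ gives the opposite extreme, a test that almost never rejects.

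The mean and variance in (a) can be absorbed into the weight space. Standardizing the data induces an affine map of the weights, which leaves $T_n$ and $B_n^*$ unchanged. Hence, for *every* white noise with a density and all moments, and every $k\ge2$, there is a compact weight space on which the conclusion of (a) holds.

The example also limits what can be proved under WR's own assumptions.

**Corollary 2.3:** *Let $k\ge2$, let $I\subset\{2,\dots,k\}$ be nonempty, and fix $N$ and $\varepsilon>0$. There are a weight space as in C.2 and a family $\mathcal P$ of distributions, sharing one Gaussian input law and one Gaussian error law, with the following properties. Every member satisfies WR's Assumptions A.1–A.7, is correctly specified, and has the inputs in $I$ irrelevant. Nevertheless, with globally optimal fits,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P(\text{reject})\ge1-\varepsilon.\qquad\square$$

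## 3. EFFECTS OF STARTING THE REFIT AT THE ORIGINAL WEIGHTS

In their computations, WR search widely for the original optimum and then start each refit from $\hat w$. We now show that this practice can cause a separate failure. It requires neither a nonzero mean nor a small variance, and it occurs even with one lag.

Call $\hat w^*$ a *descent refit* if both of the following hold:

1. A continuous path in $W$ joins $\hat w$ to $\hat w^*$, and the resampled sum of squares along it never exceeds its value at $\hat w$.
2. The weights $(c,a)$ of $\hat w^*$ minimize the resampled sum of squares given its weights $(b,v)$.

Any local minimum reached by continuous descent from $\hat w$ qualifies. The definition is an idealization of local search, since it excludes line searches that jump across higher ground.

**Theorem 3.1:** *Suppose that C.1 and C.2 hold with $\delta=0$, and that $\xi_t$ is a standardized Student variable with $\nu>2$ degrees of freedom. Fix any $k\ge1$, $\sigma$, $r$, $R$ and $K$, and let $I$ contain all inputs. Let $\hat w$ be a global minimizer and $\hat w^*$ any descent refit. Then for every $\varepsilon>0$,*
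$$\lim_{L\to\infty}\ \limsup_{n\to\infty}P\big(|B_n^*|\ge\varepsilon T_n\big)=0.$$
*Consequently $\lim_{L\to\infty}\liminf_{n\to\infty}P(\text{reject})=1$ at every nominal level.* □

With polynomial tails, hidden units whose thresholds have different orders of magnitude are nearly uncorrelated. The original fit picks the best of about $\log L$ such units. A descent refit stays with the same one, and so treats the selected noise as signal.

## 4. IMPLICATIONS FOR THE EXCHANGE RATE APPLICATION

WR test the joint irrelevance of one, three and five lags. Their selection criterion chose one hidden unit in 42 of the 54 fits in their Table 1, so the architecture studied here is the one they used most often in that table. Seven of its entries equal 0.001, the smallest value they report, and their adjustment for multiple testing takes these to be valid $p$-values.

Theorems 2.2(a) and 3.1 show that, with the same numbers of lags, an iid series can exceed all 1,000 bootstrap draws with probability near one. Such an outcome is therefore not evidence of predictability without some further argument.

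We do not claim that exchange rates are unpredictable, or that either mechanism accounts for WR's numbers. Our results are asymptotic, and they do not model the selection of the number of hidden units. In Theorem 3.1 the selected maximum grows only like $\sqrt{2\log\log L}$.

## 5. CONCLUDING REMARKS

The identification assumptions in WR's theory cannot be dropped in exchange for a weaker guarantee on the level. Without them, the supremum of the asymptotic level over the examples above is one. With them, the pointwise guarantee cannot be made uniform.

The two constructions call for different precautions. In the limit of Theorem 2.1, the failure disappears when the bootstrap is recentered on fitted functions, as in $F_n^*$. We make no general claim of validity for that statistic. The second construction is a warning about refits that do not repeat the search performed on the original sample.

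## MATHEMATICAL APPENDIX

We use symmetrization, Dudley's entropy bound, and the inequalities of Slepian and Borell as given in van der Vaart & Wellner (1996, Sections 2.2, 2.3 and A.2). A subscript $n$ denotes a sample moment and a star denotes the resample. For a function $q$ of $U_t$, put $S_n(q)=\sqrt n\operatorname{Cov}_n(\xi,q(U))$.

**Lemma A.1:** *Let $q_\zeta$ be indexed by a compact subset of a Euclidean space. Suppose that $|q_\zeta|\le F$ and $|q_\zeta-q_{\zeta'}|\le F|\zeta-\zeta'|$, where $EF(U_t)^2<\infty$. Then $S_n(q_\zeta)$ converges weakly, in the uniform norm, to a centered Gaussian process with covariance $\operatorname{Cov}(q_\zeta,q_{\zeta'})$. Conditionally on the data, $S_n^*-S_n$ converges weakly in probability to the same law. Sample and resample means and covariances of the $q_\zeta$ converge uniformly in probability.*

**Proof:** The last assertion follows from the law of large numbers on a finite net and the Lipschitz bound. After centering $q_\zeta$, it allows us to replace $S_n$ by $n^{-1/2}\sum_t\xi_tq_\zeta(U_t)$, and likewise for $S_n^*$.

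The summands are stationary, ergodic, square integrable martingale differences, which gives the finite-dimensional limits of $S_n$. Given the data, $S_n^*-S_n$ is a centered iid sum. By the ergodic theorem its covariances converge and Lindeberg's condition holds almost surely.

For iid summands, symmetrization and Dudley's bound show that the expected oscillation over $|\zeta-\zeta'|\le s<1/2$ is at most $Cs\sqrt{\log(1/s)}$ times the $L^2$ norm of $\xi F$. Apply this to each of the $k+1$ iid subsequences indexed by $t$ modulo $k+1$, and conditionally to the resample. This proves tightness. □

**Reduction to the hidden weights.** Let $\theta=(b,v)$, let $\Theta$ be its range, and let $\psi_\theta=\psi(b+v^TX)$. Put
$$G_n(\theta)=S_n(\psi_\theta)/\operatorname{sd}_n(\psi_\theta).$$
The variance of $\psi_\theta$ is bounded away from zero on $\Theta$. By Lemma A.1, the least squares coefficients given $\theta$ satisfy $a=O_P(n^{-1/2})$ and $c=\delta+O_P(n^{-1/2})$, uniformly in $\theta$. With probability tending to one the bound $K$ is therefore inactive for every $\theta$. On that event the optimal output weight is
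$$\sqrt n\,a=\sigma G_n(\theta)_+/\operatorname{sd}_n(\psi_\theta),\tag{3}$$
and the minimized sum of squares is a constant minus $\sigma^2G_n(\theta)_+^2$.

A local minimizer with $a>0$ thus gives a local maximizer of $G_n$ with positive value. Since $G_n(-\theta)=-G_n(\theta)$, a global minimizer has $a>0$ with probability tending to one. The same statements hold for the resample.

**Proof of Theorem 2.1:** In this proof $O(\cdot)$ and $o(\cdot)$ are understood in probability, as $n\to\infty$ and then $\sigma\to0$.

*Step 1: expansion of the criterion.* Use the coordinate $\beta=b+\delta\mathbf 1^Tv$. Then $\psi_\theta=\psi(\beta)+\sigma\psi'(\beta)q$, where
$$q(u;v,\beta,\sigma)=\frac{v^Tu}{\psi'(\beta)}\int_0^1\psi'(\beta+s\sigma v^Tu)\,ds.$$
Hence $G_n=S_n(q)/\operatorname{sd}_n(q)$.

Consider the compact set $r\le\|v\|\le R$, $|\beta|\le3L/2$, $0\le\sigma\le1$. There $q$ has variance bounded away from zero, and each of its derivatives in $(v,\beta,\sigma)$ is bounded by a polynomial in $|u|$. Lemma A.1, applied to these derivatives, shows that all derivatives of $G_n$ up to order three are uniformly $O(1)$.

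At $\sigma=0$ we have $q=v^Tu$ and $\partial_\sigma q=-(v^Tu)^2\tanh\beta$. Taylor's formula gives
$$G_n=G_n^0(v)+\sigma Q_n(v)\tanh\beta+\sigma^2E_n,\tag{4}$$
where $E_n$ and its first derivatives in $(v,\beta)$ are uniformly $O(1)$. Writing $y=v^TU$, the coefficients are
$$G_n^0=\frac{S_n(y)}{\operatorname{sd}_n(y)},\qquad Q_n=\frac{S_n(y)\operatorname{Cov}_n(y,y^2)/\operatorname{Var}_n(y)-S_n(y^2)}{\operatorname{sd}_n(y)}.$$
These are positively homogeneous in $v$, of degrees zero and one respectively.

Put $Z_n=S_n(U)$ and $H_n=S_n(UU^T)$. By Lemma A.1, $(Z_n,H_n,Z_n^*,H_n^*)$ converges in law to $(Z,H,Z',H')$. Moreover $G_n^0(v)=v^TZ_n/|v|+o(1)$ uniformly, together with its first derivatives.

*Step 2: location of the maximizers.* Take any local maximizer with positive value. Write $v=\|v\|e/\|e\|$ with $|e|=1$.

Hold $b$ and $\|v\|$ fixed. By (4), the objective is $e^TZ_n$ plus a function of $e$ whose supremum and Lipschitz constant are $o(1)$. Local optimality forces the component of $Z_n$ orthogonal to $e$ to be $o(1)$. Positivity gives $e^TZ_n\ge-o(1)$. Since $Z\neq0$ almost surely,
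$$e=Z_n/|Z_n|+o(1).$$

The limit of $Q_n(Z_n)$ is $(E(\xi_t^3)\sum_iZ_i^3-Z^THZ)/|Z|$. Because $U_t$ has a density, $(z^TU_t)^2$ is not almost surely affine in $U_t$ for any $z\ne0$. Conditionally on $Z$, the variable $Z^THZ$ is therefore a nondegenerate normal. It follows that $Q_n(v)$ is bounded away from zero in probability. Its sign $\eta_n$ converges to $\eta$, jointly with the variables of Step 1.

By (4), the derivative of the objective in $b$ is
$$\sigma\big[Q_n(v)\operatorname{sech}^2\beta+O(\sigma)\big].$$
This has sign $\eta_n$, so $b=\eta_nL$. Since $|\delta\mathbf 1^Tv|\le L/2$, we obtain $\eta_n\beta\ge L/2$.

With $b$ fixed, the derivative along the ray $(1+s)v$ at $s=0$ is
$$\sigma\big[Q_n(v)\operatorname{sech}^2\beta\,(\sinh\beta\cosh\beta+\delta\mathbf 1^Tv)+O(\sigma)\big].$$
This is positive, because $\eta_n\sinh\beta\cosh\beta\ge\tfrac12\sinh L>L/2$. Hence $\|v\|=R$.

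Finally, (3) gives $\sqrt n\,a\psi'(\beta)=S_n(q)/\operatorname{Var}_n(q)$. We conclude that
$$\hat v=\frac{RZ_n}{\|Z_n\|}+o(1),\qquad \hat b=\eta_nL+o(1),\qquad \sqrt n\,\hat a\psi'(\hat\beta)=\frac{\|Z_n\|}{R}+o(1).\tag{5}$$
The same argument applies to the resample, since $(Z',H')$ has the law of $\sqrt2(Z,H)$. In particular,
$$(\hat\beta,\hat\beta^*,\hat a^*/\hat a)\Rightarrow(\beta,\ \beta',\ \lambda\cosh^2\beta'/\cosh^2\beta).$$

*Step 3: the derivative statistics.* Let $x=\delta\mathbf 1+\sigma u$, $\ell=\hat b+\hat v^Tx$ and $\ell^*=\hat b^*+\hat v^{*T}x$. Then $f_i(x,\hat w)=\hat a\hat v_i\psi'(\ell)$, and
$$\nabla^Tf_i(x,\hat w)(\hat w^*-\hat w)=(\hat a^*-\hat a)\hat v_i\psi'(\ell)+\hat a(\hat v_i^*-\hat v_i)\psi'(\ell)+\hat a\hat v_i\psi''(\ell)(\ell^*-\ell).$$
Use (5) and $\psi''/\psi'=-2\tanh$. After multiplication by $\sqrt n$, the three terms have limits
$$\Big(\lambda\frac{\cosh^2\beta'}{\cosh^2\beta}-1\Big)Z_i,\qquad \frac{Z_i'}{\lambda}-Z_i,\qquad -2(\beta'-\beta)\tanh\beta\;Z_i.$$
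Their sum is $D_i$. Let $D_n$ be defined like $D$, using $Z_n,Z_n^*,\hat\beta,\hat\beta^*$. With errors $o(1)(1+|u|)^2$, uniformly in $u$, we have
$$\sqrt n f_i(x,\hat w)\approx Z_{n,i},\qquad \sqrt nf_i(x,\hat w^*)\approx Z^*_{n,i},\qquad\sqrt n\,\nabla^Tf_i(x,\hat w)(\hat w^*-\hat w)\approx D_{n,i}.\tag{6}$$
Averaging over the sample or the resample gives the limits of $T_n$, $F_n^*$ and $C_n^*$. It also gives
$$B_n^*\Rightarrow|Z_I'|^2-|Z_I|^2-2Z_I^TD_I,$$
which is (2).

*Step 4: the comparison statistics.* Append the fitted constant $c_1$ to $w$ and put $h(x,w)=f(x,w)-c_1$. The comparison test uses $m=h^2$.

The function $h(\cdot,\hat w)$ has sample mean zero, and $h(\cdot,\hat w^*)$ has resample mean zero. Integrate (6) from $\delta\mathbf 1$ to $x$. With errors $o(1)(1+|u|)^3$,
$$\frac{\sqrt n}{\sigma}h(x,\hat w)\approx Z_n^Tu,\qquad\frac{\sqrt n}{\sigma}h(x,\hat w^*)\approx Z_n^{*T}u,\qquad\frac{\sqrt n}{\sigma}\nabla^Th(x,\hat w)(\hat w^*-\hat w)\approx\kappa_n+D_n^Tu.$$
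The constant $\kappa_n$ is $O_P(1)$ for fixed $\sigma$, because $a$, $c-\delta$ and $c_1-\delta$ are $O_P(n^{-1/2})$ in both fits. In the bootstrap statistic it multiplies the mean of $\sqrt n\,h(\cdot,\hat w)$. That mean is zero on the sample and $o_P(1)$ on the resample, so $\kappa_n$ contributes nothing as $n\to\infty$. Since $EU_tU_t^T=I_k$, averaging gives the limit $(|Z|^2,B)$. □

**Proof of Theorem 2.2:** By Theorem 2.1 and the portmanteau theorem for closed sets, it suffices to make the corresponding limit probabilities smaller than $\varepsilon$. The assertions about rejection then follow from (1).

(a) Put $x=2(\beta'-\beta)\tanh\beta$. Convexity of $\log\cosh$ gives $\cosh^2\beta'/\cosh^2\beta\ge e^x$. Therefore
$$J\ge\lambda e^x-x,\tag{7}$$
and the right side tends to $+\infty$ as $|x|\to\infty$.

Let $\Delta=\mathbf 1^T(Z'/\|Z'\|-Z/\|Z\|)$. For $k\ge2$ and either norm, the level sets of $z\mapsto\mathbf 1^Tz/\|z\|$ are Lebesgue null. Since $Z'$ has a density given $Z$, we have $\Delta\ne0$ almost surely.

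If $\eta'=\eta$, then $|\beta'-\beta|=R|\delta\Delta|$. If $\eta'\ne\eta$, then
$$|\beta'-\beta|\ge2L-L_0\ge L_0\ge R|\delta\Delta|.$$
Also $|\beta|\ge L_0/2$. In both cases,
$$|x|\ge2R|\delta\Delta|\tanh(L_0/2).$$
The variables $Z,Z',\lambda,\Delta$ do not depend on $R$ or $L$. By (7), $J\to\infty$ almost surely as $R\to\infty$, uniformly in $L\ge L_0$. Since $Z_I\ne0$ almost surely, $B\to-\infty$ and $|D_I|\to\infty$.

(b) When $\delta=0$ we have $|\beta|=|\beta'|=L$, so $J\ge\lambda$. As $k\to\infty$, in probability,
$$|Z|^2/k\to1,\qquad|Z'|^2/k\to2,\qquad Z^TZ'/k\to1.$$
Also $\lambda\to\sqrt2$ for either norm. For the maximum norm this follows from $\max_i|Z_i|/\sqrt{2\log k}\to1$. By (2), uniformly in $W$,
$$B/|Z|^2\le2-\sqrt2+3-2\sqrt2+o_P(1).$$
The constant is $5-3\sqrt2<0.76$. □

**Proof of Corollary 2.3:** Use the independent design with normal $\xi_t$. Choose $\delta$, $W$ and $\sigma$ from Theorem 2.2(a), with $\varepsilon/N$ in place of $\varepsilon$. Fix $v_0\in(r,R)$. For $0\le a<K$, let $P_a$ have the same input law and the target
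$$Y_t=\delta+a\psi(v_0X_{t1})+\sigma\xi_t.$$
Take $\mathcal P=\{P_a:0<a<K\}$.

For $a>0$ the true weights are interior to $W$. A nonconstant one-unit tanh network determines its weights up to a simultaneous change of sign of $(a,b,v)$ (Sussmann 1992). The restriction $a\ge0$ excludes that change, so A.4 holds.

The functions $1$, $\psi(v_0x_1)$, $\psi'(v_0x_1)$ and $x_i\psi'(v_0x_1)$, $i\le k$, are linearly independent. To see this, let $x_1\to\pm\infty$ to eliminate the first two, and then divide by $\psi'$. Thus $E\nabla f\nabla^Tf$ is nonsingular. Both matrices in A.6 are positive multiples of it. The smoothness and domination assumptions follow from the bounded derivatives of $\psi$ and Gaussian moments.

The Kullback–Leibler divergence between samples of size $n$ from $P_a$ and $P_0$ is at most $na^2/(2\sigma^2)$. For $a=1/n$ their total variation distance therefore tends to zero. Theorem 2.2(a), applied to $P_0$, completes the proof. □

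For Theorem 3.1 we may take $\sigma=1$, after rescaling $r$, $R$ and $K$. Then $X$ has independent standardized Student coordinates. Define
$$V(\theta)=\operatorname{Var}\psi_\theta,\qquad d(\theta)=E\psi'(b+v^TX)^2,\qquad\Omega(\theta)=|v|^2d(\theta).$$
Let $\rho(\theta,\theta')$ be the correlation of $\psi_\theta$ and $\psi_{\theta'}$, and let $G$ be the centered Gaussian process with covariance $\rho$. For $j\ge0$ put
$$\Theta_j=\{2^j\le1+|b|\le2^{j+1},\ r\le\|v\|\le R\}.$$
Constants below do not depend on $j$ or $L$.

**Lemma A.2:**

*(i) If $\theta\in\Theta_j$ and $\theta'\in\Theta_{j'}$, then $|\rho(\theta,\theta')|\le C2^{-\nu|j-j'|/2}$.*

*(ii) $E\sup_{\Theta_j}|G|\le C$.*

*(iii) Suppose that $|b|\to\infty$ and $\rho(\theta,\theta')\to1$ along a sequence. Then $V(\theta')/V(\theta)\to1$, the ratio $\Omega(\theta')/\Omega(\theta)$ is bounded, and*
$$\frac{\Omega(\theta')}{\Omega(\theta)}-1-\nabla^T\log\Omega(\theta)\,(\theta'-\theta)\to0.$$

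**Proof:** Put $\bar v=-\operatorname{sgn}(b)v$, with $\operatorname{sgn}0=1$, and
$$g_\theta(x)=\frac{1-\operatorname{sgn}(b)\psi(b+v^Tx)}2=\frac1{1+e^{2(|b|-\bar v^Tx)}}.$$
Let $c_0$ be such that $P(\xi_t>s)\sim c_0s^{-\nu}$.

For iid coordinates, $t^\nu P(X/t\in\cdot)$ converges to a measure carried by the coordinate axes, which gives mass $c_0s^{-\nu}$ to each ray $\{\pm x_i>s\}$. The convergence holds on continuity sets bounded away from the origin (Resnick 2007, Chapter 6).

For any $s>0$, the function $g_\theta$ is within $e^{-2s|b|}$ of the indicator of $\{\bar v^Tx>|b|\}$ outside the slab $|\bar v^Tx-|b||\le s|b|$. Suppose that $t\to\infty$, $t\bar v/|b|\to y\ne0$ and $t\bar v'/|b'|\to y'\ne0$. Letting $s\to0$ after $t\to\infty$ gives
$$t^\nu Eg_\theta\to c_0\sum_i|y_i|^\nu,\qquad t^\nu Eg_\theta g_{\theta'}\to c_0\sum_{i:\,y_iy_i'>0}\min(|y_i|,|y_i'|)^\nu.\tag{8}$$
By (8) and compactness, $Eg_\theta$ and $V(\theta)$ are bounded above and below by constant multiples of $(1+|b|)^{-\nu}$.

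(i) This follows because $0\le g\le1$ implies $|\operatorname{Cov}(g_\theta,g_{\theta'})|\le\min(Eg_\theta,Eg_{\theta'})$.

(ii) On $\Theta_j$ the functions $g_\theta$ have the envelope $1\{|x|\ge2^j/C\}+Ce^{-2^j/C}$, whose $L^2$ norm is $O(2^{-j\nu/2})$. They form a VC-subgraph class, being a fixed monotone transform of affine functions.

Such a class has $L^2$ covering numbers at most $(C/s)^C$ at radius $s<1$ times the norm of its envelope (van der Vaart & Wellner 1996, Theorem 2.6.7). Dudley's bound and the lower bound on $V$ give (ii).

(iii) By (i), $\tau=|b'|/|b|$ stays bounded away from zero and infinity. It suffices to argue along subsequences on which $\tau$, $v$ and $v'$ converge and the signs of $b,b'$ are constant.

Apply (8) with $t=|b|$. The correlation can tend to one only if $b$ and $b'$ have the same sign and $y=y'$. Hence $V(\theta')/V(\theta)\to1$, and
$$b'=\tau b,\qquad v'=\tau v+o(1).\tag{9}$$

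Next let $p_v$ be the density of $v^TX$ and $p_i$ the density of $v_iX_i$. Put $s_i=t-\sum_{j\ne i}v_jX_j$. Splitting according to the summand of largest modulus gives
$$p_v(t)=\sum_{i:\,v_i\ne0}E\Big[p_i(s_i)\,1\{|s_i|>\max_{j\ne i}|v_jX_j|\}\Big].\tag{10}$$
On the event shown, $|s_i|\ge|t|/k$. Dominated convergence therefore yields
$$p_v(t)\sim c_0\nu|t|^{-\nu-1}\sum_i|v_i|^\nu\qquad(|t|\to\infty),$$
uniformly in $r\le\|v\|\le R$. The densities $p_v$ are also uniformly bounded.

Write $\ell=b+v^TX$. For any fixed function $\phi$ with $|\phi(u)|\le Ce^{-|u|}$, it follows that
$$E\phi(\ell)=\Big(\int\phi+o(1)\Big)p_v(-b).$$
Let $h=(\psi')^2$, and take $\phi(u)=h(u)$ and then $\phi(u)=uh'(u)$. Using (9) and $\int uh'=-\int h$, we obtain
$$d(\theta)\asymp|b|^{-\nu-1},\qquad\frac{d(\theta')}{d(\theta)}=\frac1\tau+o(1),\qquad\theta^T\nabla\log d(\theta)\to-1.\tag{11}$$

We also need $\nabla_v\log d$ to be bounded. Let $p$ be the density of $X$. The function $\chi(x)=\sum_jx_j\partial_j\log p(x)$ is bounded. For $F(x)=x_ih(b+v^Tx)$, integration by parts gives
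$$E\sum_jX_j\partial_jF=-E[F(k+\chi)].$$
The boundary term on a cube of side $2t$ is $O(t^{1-\nu})$ and so vanishes. Rearranging,
$$b\,\partial_{v_i}d=E\big[X_i\{\ell h'(\ell)+(k+1+\chi(X))h(\ell)\}\big].$$
The right side is at most $CE(|X_i|e^{-|\ell|})$ in modulus.

Reweight the law of $X_i$ by $|X_i|/E|X_i|$. The new density is bounded and is $O(|x|^{-\nu})$. By (10), the density of $v^TX$ under the new law is $O((1+|t|)^{-\nu})$, uniformly in $v$. Thus $E(|X_i|e^{-|\ell|})=O(|b|^{-\nu})$, and (11) gives $\partial_{v_i}d=O(d)$.

Finally, (9) says that $\theta'-\theta=(\tau-1)\theta+(0,o(1))$. Since $\Omega=|v|^2d$, we conclude that
$$\frac{\Omega(\theta')}{\Omega(\theta)}=\tau+o(1),\qquad\nabla^T\log\Omega(\theta)(\theta'-\theta)=\tau-1+o(1).\qquad\square$$

**Proof of Theorem 3.1:** Now $O(\cdot)$ and $o(\cdot)$ are understood in probability, as $n\to\infty$ and then $L\to\infty$. For each fixed $L$, Lemma A.1 shows that $G_n$ converges weakly to $G$ on $\Theta$, and that $G_n^*-G_n$ does so conditionally on the data. Put
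$$j_L=\lfloor\log_2(1+L)\rfloor,\qquad A_L=\sqrt{2\log j_L},\qquad A=G_n(\hat\theta)=\max_\Theta G_n.$$

*Step 1: the maximum is high.* Choose one point of $\Theta$ from every $s$-th block $\Theta_j$. By Lemma A.2(i), the correlations among these points are at most $\rho_s=C2^{-\nu s/2}$. Slepian's comparison with equicorrelated normal variables gives $A\ge(\sqrt{1-\rho_s}-o(1))A_L$ for large $s$. Since $s$ is arbitrary,
$$A\ge(1-o(1))A_L.\tag{12}$$
By Lemma A.2(ii), the maximum over any fixed number of blocks is $O(1)$. Hence $|\hat b|\to\infty$ in probability.

*Step 2: the maximum is surrounded by lower values.* Fix $\gamma\in(0,1/2)$. By Lemma A.2(i), two points with correlation at least $1/2$ lie within a bounded number of blocks of each other.

Consider $(G(\theta)+G(\theta'))/2$ over pairs with $\theta\in\Theta_j$ and $\rho(\theta,\theta')=1-\gamma$. This process has variance $1-\gamma/2$. By Lemma A.2(ii), its expected supremum is bounded. Borell's inequality and a union bound over $j\le j_L$ give
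$$\sup_{\rho(\theta,\theta')=1-\gamma}\frac{G_n(\theta)+G_n(\theta')}2\le\sqrt{1-\gamma/2}\,A_L+O(1).\tag{13}$$

The set $\{\theta:\rho(\hat\theta,\theta)\ge1/2\}$ lies in a bounded number of blocks, and these are determined by the data. Conditional convergence and Lemma A.2(ii) therefore give
$$\sup_{\rho(\hat\theta,\theta)\ge1/2}|G_n^*(\theta)-G_n(\theta)|=O(1).\tag{14}$$

*Step 3: the refit is trapped.* Up to an additive constant, the resampled sum of squares at $(c,a,\theta)$ equals
$$n(\bar Y^*-c-a\bar\psi_\theta^*)^2+\big(\sqrt n\,a\operatorname{sd}_n^*(\psi_\theta)-G_n^*(\theta)\big)^2-G_n^*(\theta)^2.$$
At $\hat w$, the first term is $n(\bar Y^*-\bar Y)^2+o(1)=O(1)$. The second is $O(1)$ by (3) and (14).

Everywhere on the descent path, therefore, $G_n^*(\theta)^2\ge G_n^*(\hat\theta)^2-O(1)$. Now $G_n^*(\hat\theta)=A+O(1)$ tends to infinity, and the path is continuous. Thus
$$G_n^*(\theta)\ge A-O(1)\quad\text{along the whole path}.\tag{15}$$

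Suppose the path met a point with $\rho(\hat\theta,\theta)=1-\gamma$. By (14) and (15), $G_n(\theta)\ge A-O(1)$ at that point. With probability tending to one this contradicts (12) and (13). Since $\gamma$ is arbitrary,
$$\rho(\hat\theta,\hat\theta^*)=1-o(1).$$

By (14), (15) and the maximality of $A$, we have $G_n^*(\hat\theta^*)=A+O(1)$. Formula (3) and Lemma A.2(iii) now give $\hat a^*/\hat a=1+o(1)$.

*Step 4: the statistic.* For fixed $L$, the sample and resample averages of $|v|^2\psi'(b+v^TX)^2$ converge uniformly to $\Omega>0$, together with their gradients. For either version of $B_n^*$, it follows that
$$\frac{B_n^*}{T_n}=\Big(\frac{\hat a^*}{\hat a}\Big)^2\frac{\Omega(\hat\theta^*)}{\Omega(\hat\theta)}-1-2\Big(\frac{\hat a^*}{\hat a}-1\Big)-\nabla^T\log\Omega(\hat\theta)\,(\hat\theta^*-\hat\theta)+o(1).$$
By Steps 1 and 3 and Lemma A.2(iii), the right side is $o(1)$. The assertion about rejection follows from (1). □
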